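# The Exact Worst-Case Joule Cost of Switching an Ideal Memristor of Unknown Memristance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocols that minimize Joule losses in memristive switching are derived from a complete model of the device. We determine how closely they can be approached when the memristance is known only to within a factor $\rho$. For an ideal memristor that must pass a given charge in a given time, we construct a feedback protocol that uses exact, instantaneous resistance readings. Its heat never exceeds $h\coth h$ times the minimum for the actual device, where $h=\frac14\ln\rho$. We prove that no causal protocol, even a randomized one, has a smaller worst-case factor. The best prescribed current waveform has the factor $\cosh^2h$. For $\rho=10^4$, these factors are 2.35 and 25.5. The guarantee $h\coth h$ extends to threshold devices with unknown memductance and known kinetics that are linear above threshold. There it holds for every threshold and deadline, and is sharp in the limit of short deadlines. We also find the exact factor for thresholdless power-law kinetics with exponent below two, and logarithmic upper and lower bounds for ideal memristors with monotone memristance or unknown final charge.

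## I. Introduction

The heat needed to switch a memristive device depends on what the driver knows about it. Slipko and Pershin [1] found the optimal protocols for several completely specified devices. They showed, in particular, that an ideal memristor should be driven at constant power. They also noted that their protocols depend on the model, which must therefore be identified first, and concluded that no protocol is universal. Here we ask how far their results can be improved in this respect: how much of the saving can be guaranteed without identifying the memristance beforehand?

We first recall the models. An ideal memristor [2] obeys

$$V=R(q)I,\qquad \dot q=I, \tag{1}$$

where $q$ is the charge that has passed through it. A first-order voltage-controlled memristive system [3] of the kind considered below obeys

$$I=G(z)V,\qquad \dot z=F(z,V), \tag{2}$$

where $z$ is the internal state and $G$ is the memductance.

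A regulator can keep the power in device (1) constant without a model, but it cannot choose the level of that power. The correct level depends on the integral of $\sqrt R$ over the whole transition, including the part not yet visited. Too low a level misses the deadline, and too high a level wastes energy.

We measure a protocol by the largest ratio of its heat to the minimum for the actual device. Suppose that the memristance is known to within a factor $\rho>1$, which may simply be the OFF/ON ratio. For an ideal memristor with a given final charge and deadline, we show that the smallest possible value of this ratio is exactly

$$r=h\coth h=\frac{\sqrt\rho+1}{\sqrt\rho-1}\,\frac{\ln\rho}{4},\qquad h=\frac{\ln\rho}{4}. \tag{3}$$

Our results are:

- an explicit feedback protocol with ratio $r$ (Subsec. II-A3);
- a matching lower bound for all causal protocols (Subsec. II-A4);
- the same guarantee for the threshold model of [1], with known kinetics and unknown memductance (Subsec. II-B1);
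- the exact ratio for thresholdless power-law kinetics with exponent below two (Subsec. II-B2);
- logarithmic bounds for ideal memristors whose memristance is monotone or whose final charge is unknown (Sec. III).

The theory of [1] has since been extended to general first-order devices [4], fractional-order devices [5], and programming by dynamical attractors [6]. These works take the model as given. The constant-power rule also appears in the theory of thermodynamic length [7], where the ratio of naive to optimal dissipation has been computed for a known friction coefficient [8].

Our worst-case ratio is the competitive ratio of online algorithms [9], which has been applied to the energy of processors with deadlines [10]. The idea of guarding at each moment against the extreme continuations of the input comes from one-way trading [11], where it also leads to logarithmic ratios. The lower bound combines Yao's averaging argument [12] with martingale Lagrange multipliers, as used in stochastic optimization [13]. To our knowledge, the value (3) and the protocol attaining it are new. The proofs do not rely on results from these references.

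Sec. II treats switching to a known final state, first for ideal memristors and then for memristive systems. Sec. III varies the information given to the driver. We finish with a discussion of limitations and open questions.

## II. Switching to a Known Final State

### A. Ideal memristors

#### 1) Formulation of the problem

The charge must be brought from $0$ to $q_f$ within a time $T$. The driver knows only that

$$R_0(q)\le R(q)\le\rho R_0(q), \tag{4}$$

where $R_0$ is a given positive continuous function and $R$ is piecewise continuous. If only the limiting resistances are known, then $R_0=R_{on}$ and $\rho=R_{off}/R_{on}$. A nonconstant $R_0$ describes a nominal model with an error band.

Let $L_0=\int_0^{q_f}\sqrt{R_0}\,dq$, and introduce the state $x=L_0^{-1}\int_0^q\sqrt{R_0}\,dq'\in[0,1]$. We measure time in units of $T$ and heat in units of $L_0^2/T$. The unknown *profile* is $w(x)=R/R_0\in[1,\rho]$, and the heat is

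$$Q=\int w(x)\,|\dot x|^p\,dt \tag{5}$$

with $p=2$. We keep a general exponent $p>1$ in the main derivations because it is needed in Subsec. II-B2. Define

$$c=w^{1/p},\qquad s=\rho^{1/p},\qquad S(x)=\int_0^xc\,dx',\qquad L=S(1).$$

Thus $1\le c\le s$. We call $S(x)$ the length covered and $L$ the total length.

By Hölder's inequality, advancing by a length $\ell$ in a time $t$ costs at least

$$\ell^p/t^{p-1}, \tag{6}$$

even if only the heat released during forward motion is counted. Equality holds at constant power. The minimum for a known device is therefore

$$Q_{opt}=L^p, \tag{7}$$

which for $p=2$ is the result of [1].

A *protocol* assigns to each profile an absolutely continuous trajectory in $[0,1]$. The trajectory starts at $0$ and ends on first reaching $1$, no later than $t=1$. It may pause or move backward. We require only *causality*: if two profiles agree on $[0,x_0)$, their trajectories agree until the first arrival at $x_0$. This allows the driver exact knowledge of everything it has visited, and unlimited computation.

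A randomized protocol is a random choice of such a protocol, independent of the profile, and its heat is the mean over this choice. The *loss ratio* of a protocol is $\sup_w Q/Q_{opt}$.

#### 2) Prescribed current waveforms

For comparison, let $p=2$ and suppose that the current waveform, and hence $x(t)$, is fixed in advance. The choice $\dot x=1$ is the protocol of [1] for the nominal model. It is a constant current if $R_0$ is constant. Integrating $(c-1)(s-c)\ge0$ gives the classical Kantorovich inequality

$$Q=\int_0^1c^2dx\le(s+1)L-s\le\frac{(s+1)^2}{4s}L^2=L^2\cosh^2h. \tag{8}$$

No other prescribed current does better. Regard $[0,1)$ as a circle, put $c=s$ on a uniformly rotated arc of size $1/(s+1)$, and put $c=1$ elsewhere. Then $L=2s/(s+1)$ for every rotation, while the mean of $w(x)$ is $s$ at every point. The mean heat is $s\int\dot x^2dt\ge s=L^2\cosh^2h$.

Hence the best loss ratio of a prescribed current is $\cosh^2h$, which grows as $\sqrt\rho/4$.

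#### 3) A feedback protocol

At state $x$, the driver knows that the total length lies between

$$m(x)=S(x)+(1-x)\quad\text{and}\quad M(x)=S(x)+s(1-x). \tag{9}$$

These bounds start at $m(0)=1$ and $M(0)=s$ and meet at $m(1)=M(1)=L$. With $\lambda=(c-1)/(s-1)\in[0,1]$, they satisfy

$$m'=(s-1)\lambda,\qquad M'=-(s-1)(1-\lambda). \tag{10}$$

We drive the device so that *the logarithm of the uncertainty $M/m$ decreases at a constant rate*:

$$M/m=s^{1-t}. \tag{11}$$

Since $M>m$ for $x<1$, the device reaches $x=1$ exactly at $t=1$, whatever the profile.

Put $\kappa=\ln s/(s-1)$. By (10), Eq. (11) prescribes the speed $u=\dot x$ given by

$$\frac1u=\frac{\lambda}{\kappa m}+\frac{1-\lambda}{\kappa M},
\qquad\text{that is,}\qquad
u=\frac{\kappa\,mM}{S+(1-x)c}. \tag{12}$$

This rule is causal. It needs the present resistance and two running integrals, $x$ and $S$. Since $1\le m\le M\le s$, the speed satisfies

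$$\kappa\le u\le\kappa s. \tag{13}$$

The heat per unit of $x$ is $c^p/\tau^{p-1}$, where $\tau=1/u$. This expression is jointly convex in $(c,\tau)$, being the perspective of the convex function $c^p$. By (12), the pair $(c,\tau)$ is the average of $(s,1/(\kappa m))$ and $(1,1/(\kappa M))$ with weights $\lambda$ and $1-\lambda$. Consequently,

$$
wu^{p-1}\le\kappa^{p-1}\left[\lambda\rho\, m^{p-1}+(1-\lambda)M^{p-1}\right]
=\frac{\kappa^{p-1}}{p(s-1)}\frac{d}{dx}\left(\rho m^p-M^p\right). \tag{14}
$$

The quantity $\rho m^p-M^p$ equals $0$ at $x=0$ and $(\rho-1)L^p$ at $x=1$. Integration gives

$$Q\le r_pL^p,\qquad r_p=\frac{\rho-1}{p(s-1)}\,\kappa^{p-1}. \tag{15}$$

Equality holds whenever $w$ takes only the values $1$ and $\rho$. For $p=2$ we have $s=e^{2h}$ and $r_2=\kappa(s+1)/2=h\coth h$. We have proved the following.

**Theorem 1.** *Protocol (12) switches every ideal memristor satisfying (4) through the charge $q_f$ in time $T$, with $Q\le(h\coth h)\,Q_{opt}$.*

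#### 4) A matching lower bound

We now construct a random device on which no protocol does appreciably better. Divide $[0,1)$ into $n$ equal half-open cells. On cell $i$, let $c$ have a constant value $c_i$, either *high* ($s$) or *low* ($1$).

*Step 1: a reference schedule.* Put $L_j=1+(s-1)j/n$, the total length of a profile with $j$ high cells. By the mean value theorem, there are $\xi_j\in(L_{j-1},L_j)$ with

$$L_j^p-L_{j-1}^p=\frac{p(s-1)}{n}\,\xi_j^{p-1}. \tag{16}$$

In particular, $1<\xi_1<\dots<\xi_n<s$. Let $\kappa_n=n^{-1}\sum_j\xi_j^{-1}$. This is a Riemann sum, and $\kappa_n\to\kappa$ as $n\to\infty$.

The reference schedule crosses the $j$th high cell that it meets at speed $\kappa_n\xi_j$, and the $j$th low cell at speed $\kappa_n\xi_{n+1-j}$. On every profile, each of the $n$ speeds is used exactly once, so the total time is $1$. If there are $a$ high cells, Eq. (16) shows that the heat is

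$$
\frac{\kappa_n^{p-1}}{p(s-1)}\left[\rho(L_a^p-1)+(\rho-L_a^p)\right]=r^{(n)}L_a^p,
\qquad r^{(n)}=\frac{\rho-1}{p(s-1)}\,\kappa_n^{p-1}. \tag{17}
$$

Note that $r^{(n)}\to r_p$.

*Step 2: a random profile.* Let $u_i$ be the reference speed in cell $i$, and let $P_i=(c_iu_i)^p$ be the reference power. Both are determined by $c_1,\dots,c_i$.

Suppose that $1\le i<n$ and that the first $i$ cells include $a$ high and $b$ low cells. Then $c_{i+1}u_{i+1}/\kappa_n$ equals $s\xi_{a+1}$ if the next cell is high, and $\xi_{n-b}$ if it is low. The present value $c_iu_i/\kappa_n$ is either $s\xi_a$ or $\xi_{n+1-b}$. In these two cases, respectively,

$$\xi_{n-b}<s\xi_a<s\xi_{a+1},\qquad \xi_{n-b}<\xi_{n+1-b}<s\xi_{a+1}.$$

Thus $P_i$ always lies between the two possible values of $P_{i+1}$. We can therefore choose the conditional probability of a high cell so that

$$\mathbb E[P_{i+1}\mid c_1,\dots,c_i]=P_i. \tag{18}$$

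Choose $c_1$ by a fair coin. This defines a random profile on which the reference power is a martingale.

*Step 3: comparison with an arbitrary protocol.* Take a deterministic protocol, and let $t_i$ be the time between its first arrivals at $(i-1)/n$ and $i/n$. By causality, $t_i$ is determined by $c_1,\dots,c_i$. The deadline gives $\sum_it_i\le1$.

By (6), the heat released during this time is at least $(c_i/n)^pt_i^{1-p}$. This is a convex function of $t_i$, and its derivative at the reference time $t_i^*=1/(nu_i)$ is $-(p-1)P_i$. Bounding it below by its tangent and using (17), we obtain

$$Q\ge r^{(n)}L^p-(p-1)\sum_{i=1}^nP_i\,(t_i-t_i^*). \tag{19}$$

Since $t_i-t_i^*$ is determined by the first $i$ cells, Eq. (18) allows us to replace $P_i$ by $P_n$ under the expectation. Using $\sum_it_i^*=1$, we find

$$
\mathbb E\,Q\ge r^{(n)}\mathbb E\,L^p+(p-1)\,\mathbb E\Big[P_n\Big(1-\sum_it_i\Big)\Big]\ge r^{(n)}\,\mathbb E\,L^p. \tag{20}
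$$

The distribution of profiles does not depend on the protocol, so (20) also holds for randomized protocols by averaging. At least one of the $2^n$ profiles therefore has $Q\ge r^{(n)}L^p$. Letting $n\to\infty$ shows that every loss ratio is at least $r_p$. For $p=2$, this gives our main result.

**Theorem 2.** *For ideal memristors satisfying (4), with given $q_f$ and $T$, every causal protocol, deterministic or randomized, has a loss ratio of at least $h\coth h$. Protocol (12) is therefore optimal for every $\rho>1$.*

The jumps in these profiles are not essential. Replace each jump by a smooth monotone transition within the first fraction $\delta$ of the following cell. The time $t_i$ is still determined by $c_1,\dots,c_i$. The bound on the heat in each cell is multiplied by at least $(1-\delta)^p$, and $Q_{opt}$ by at most $(1+\delta s)^p$. Letting $\delta\to0$ proves the same bound for smooth profiles.

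#### 5) Examples

Let $R_0=R_{on}$, and consider a device that drops abruptly from $R_{off}$ to $R_{on}$ at an unknown charge. Before the drop, $M=s$, and Eqs. (11) and (12) give the rising current $I=(q_f/T)\kappa s^{t}$. After the drop, $m=L$, and the current is $I=(q_f/T)\kappa Ls^{1-t}$. The heat is exactly $rQ_{opt}$, wherever the drop occurs.

Table I compares the two loss ratios.

**Table I.** Smallest loss ratio for an ideal memristor.

| $\rho$ | $2$ | $10$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|---|
| Prescribed current, $\cosh^2h$ | 1.030 | 1.370 | 3.025 | 25.50 | 250.5 |
| Any causal protocol, $h\coth h$ | 1.010 | 1.108 | 1.407 | 2.349 | 3.461 |

For a narrow error band, the ratios are $1+h^2+O(h^4)$ and $1+h^2/3+O(h^4)$. To leading order, feedback removes two thirds of the worst-case excess heat caused by model error, and the remaining third is unavoidable.

For $p=2$, the speed limits (13) take the form

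$$\kappa=r-h,\qquad\kappa s=r+h. \tag{21}$$

When $R_0$ is constant, the protocol therefore respects any compliance current $I_c\ge(r+h)q_f/T$. Theorem 1 remains valid under this constraint, which can only increase $Q_{opt}$.

### B. Memristive systems

#### 1) Threshold-type devices

Consider a device (2) with

$$\dot z=kf(z)(V-V_{off})\quad\text{for }V>V_{off}>0, \tag{22}$$

and $\dot z\le0$ for $V\le V_{off}$. It must be switched from $z_i$ to $z_f>z_i$ within a time $T$. The window $f$ is positive and continuous on $[z_i,z_f]$. The case $f=1$ is the threshold model of [1], and a general $f$ gives the VTEAM model [14] with exponent one. We assume that $k>0$, $f$ and $V_{off}$ are known. The memductance is an unknown piecewise continuous function with values in $[G_{min},\rho G_{min}]$.

Put $Z=\int_{z_i}^{z_f}dz/f$, $x=Z^{-1}\int_{z_i}^zdz'/f$ and $w=G/G_{min}$. We measure time in units of $T$ and voltage in units of $Z/(kT)$. The threshold becomes $v=kV_{off}T/Z$, and in the corresponding unit of heat,

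$$\dot x=V-v\quad(V>v),\qquad Q=\int wV^2dt.$$

We define $c$, $s$ and $L$ as before, with $p=2$, and put $W=\int_0^1w\,dx$ and $\theta=\min\{v,1\}$.

We first bound the optimum from below. For any trajectory, let $y=\max\{\dot x,0\}$. Then

$$V^2\ge(1-\theta^2)y^2+2v(1+\theta)y.$$

This is trivial for $y=0$. For $y>0$ we have $V=y+v$, and the difference between the two sides is $(\theta y-v)^2$. Multiplying by $w$, integrating, and using (6), we get

$$Q_{opt}\ge(1-\theta^2)L^2+2v(1+\theta)W. \tag{23}$$

Now apply the voltage

$$V=v+\max\{v,u(x)\}, \tag{24}$$

where $u(x)$ is given by (12), and turn it off at $x=1$. The floor $2v$ is the optimal voltage found in [1] for long deadlines. The speed is at least $u(x)$, so the deadline is met. The heat is

$$
Q=\int_0^1w\,\varphi_v(u)\,dx,\qquad
\varphi_v(y)=\begin{cases}(y+v)^2/y,&y\ge v,\\ 4v,&y\le v.\end{cases}
$$

We claim that

$$\varphi_v(y)\le(1-\theta^2)y+2rv(1+\theta)\qquad\text{for }r-h\le y\le r+h. \tag{25}$$

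By (13) and (21), this applies to $y=u(x)$. Since $\int wu\,dx\le rL^2$ by (15), Eqs. (23) and (25) give $Q\le rQ_{opt}$.

To prove (25), put $d=r-1>0$. We need the inequality

$$h^2\le3d+d^2. \tag{26}$$

Since $r^2-h^2=h^2/\sinh^2h$, it is equivalent to the known Wilker-type inequality $h^2/\sinh^2h+h\coth h\ge2$. With $\zeta=2h$, the latter reads $\zeta^2/4+(\zeta/4)\sinh\zeta\ge\cosh\zeta-1$. The coefficients of $\zeta^2$ agree, and those of $\zeta^{2j}$ satisfy $1/[4(2j-1)!]\ge1/(2j)!$ for $j\ge2$. This proves (26).

Suppose first that $v\le1$, so that $\theta=v$. Then (25) states that $\Delta\le2dv(1+v)$, where

$$
\Delta=\varphi_v(y)-(1-v^2)y-2v(1+v)=
\begin{cases}v^2(y-1)^2/y,&y\ge v,\\ (1-v)\left[2v-(1+v)y\right],&y\le v.\end{cases}
$$

For $\kappa\le y\le1$, Eq. (26) and $\kappa=1+d-h$ give

$$(1-y)^2\le(h-d)^2\le d(1+2\kappa)\le d(1+2y). \tag{27}$$

There are three cases.

- **$y\ge1$.** The function $(y-1)^2/y$ is increasing, so it is at most $(d+h)^2/(1+d+h)$. By (26), this is at most $3d$. Hence $\Delta\le3dv^2\le2dv(1+v)$.

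- **$v\le y\le1$.** Using $v/(1+v)\le y/(1+y)$ and (27), we obtain
$$\frac{\Delta}{v(1+v)}\le\frac{(1-y)^2}{1+y}\le2d.$$

- **$y\le v$.** Direct expansion gives
$$2v(1+v)(1-y)^2-(1+2y)\Delta=4(v-y)^2+y(1-v)(1+v-2y)\ge0.$$
The claim again follows from (27).

For $v>1$, note that $\varphi_1$ is nondecreasing. The case $v=1$ then yields $\varphi_v(y)=v\varphi_1(y/v)\le v\varphi_1(y)\le4rv$. This completes the proof of (25).

For a lower bound on the loss ratio, observe that $V\ge\dot x$ during forward motion, so (20) holds for threshold devices with $p=2$. The trajectory $\dot x=L/c$ shows that $Q_{opt}\le(L+sv)^2\le(1+sv)^2L^2$. Together, these estimates give the following theorem.

**Theorem 3.** *Consider device (22) with known kinetics and unknown memductance in $[G_{min},\rho G_{min}]$. For every threshold and deadline, protocol (24) finishes on time with $Q\le(h\coth h)\,Q_{opt}$. Every causal protocol, deterministic or randomized, has a loss ratio of at least $h\coth h/(1+v\sqrt\rho)^2$. Thus $h\coth h$ is the smallest guarantee valid for all deadlines.*

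#### 2) Power-law kinetics

Next, let $\dot z=kf(z)V^\alpha$ for $V>0$ and $\dot z\le0$ otherwise, where $0<\alpha<2$. The same change of state, with a suitable unit of voltage, gives $\dot x=V^\alpha$. During forward motion, the power is $w\dot x^p$ with $p=2/\alpha>1$.

The constant-power protocol and protocol (12) move only forward, and the lower bounds count only forward motion. Eqs. (7), (15) and (20) therefore apply unchanged.

**Theorem 4.** *For known thresholdless power-law kinetics with $0<\alpha<2$ and unknown memductance in $[G_{min},\rho G_{min}]$, the smallest loss ratio of a causal protocol, deterministic or randomized, is*

$$\frac{\alpha}{2}\,\frac{\rho-1}{s-1}\left(\frac{\ln s}{s-1}\right)^{2/\alpha-1},\qquad s=\rho^{\alpha/2}.$$

*It is attained by protocol (12).*

This ratio grows as $(\ln\rho)^{2/\alpha-1}$ for large $\rho$ and tends to $1$ as $\alpha\to2$. The latter limit is consistent with [4], where the optimal VTEAM pulse for $\alpha\ge2$ has the largest allowed amplitude, regardless of the memductance.

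## III. Switching with Other Prior Information

The profiles used for Theorem 2 may rise and fall many times, whereas a memristance is often known to be monotone. In other situations the driver knows less than we assumed, because the required charge is uncertain. We treat both cases for ideal memristors with $R_{on}\le R\le\rho R_{on}$, so that $p=2$ and $s=\sqrt\rho$.

### A. An auxiliary inequality

Run a protocol on a fixed test device. Let $E(S)$ be the mean heat released before the length $S$ is first reached. Suppose that, for constants $C,\beta>0$,

$$E(S)\le C(1+\beta S)^2\quad\text{for }0\le S\le S_1, \tag{28}$$

where $1/\beta\le S_1\le L$. We show that the deadline forces

$$C\ge\frac1{\beta^2}\left(\frac14+\frac12\ln\frac{1+\beta S_1}{2}\right). \tag{29}$$

Put $g(S)=2C\beta\max\{2,1+\beta S\}$, $\gamma=g^{-2}$ and $J=\int_0^{S_1}dS/g$. Let $\sigma(t)$ be the greatest length reached by time $t$, and let $P(t)$ be the power. Since $\dot\sigma^2\le P$, we have $2\dot\sigma/g(\sigma)\le1+P\gamma(\sigma)$.

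Integrate this inequality until $\sigma$ reaches $S_1$, which happens by time $1$. Writing $\gamma(\sigma)=\gamma(S_1)-\int_\sigma^{S_1}\gamma'dS$ and averaging over any randomization, we obtain

$$2J\le1+\gamma(S_1)E(S_1)-\int_0^{S_1}\gamma'(S)E(S)\,dS.$$

Here $\gamma'=0$ for $S<1/\beta$. For $S\ge1/\beta$, we have $\gamma'\le0$ and $E(S)\le C(1+\beta S)^2=\int_0^Sg$. We may therefore replace $E(S)$ by $\int_0^Sg$. Integration by parts gives $2J\le1+J$. Thus $J\le1$, which is (29).

### B. Monotone memristance

Suppose that a protocol has loss ratio $C$ on nonincreasing profiles, and take the test device $c\equiv s$. Until the state $x_0$ is reached, it cannot be distinguished from the device whose $c$ drops to $1$ at $x_0$. With $S=sx_0$, the total length of the latter device is $1+\beta S$, where $\beta=(s-1)/s$. Hence (28) holds with $S_1=s$. For $s\ge2$, Eq. (29) gives

$$C\ge\frac{s^2}{(s-1)^2}\left(h+\frac14-\frac{\ln2}{2}\right)\ge(h-0.1)\coth h.$$

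For $s<2$, the last expression is below $1$, so the bound holds trivially.

For nondecreasing profiles, take the test device $c(x)=\min\{(1-x)^{-3/2},s\}$. Compare it with the device whose $c$ remains constant beyond $x_0\le1-s^{-2/3}$. At $x_0$, the length covered is $S=2[(1-x_0)^{-1/2}-1]$. The total length of the second device is

$$S+(1-x_0)^{-1/2}=1+\tfrac32S.$$

Thus (28) holds with $\beta=3/2$ and $1+\beta S_1=3s^{1/3}-2$. For $s\ge8$, this last quantity is at least $2s^{1/3}$, and (29) gives $C\ge(2/27)\ln s=4h/27$. For $s<8$, this bound is trivial. Theorem 1 supplies the upper bounds in the following statement.

**Theorem 5.** *Let an ideal memristor have $R_{on}\le R\le\rho R_{on}$ and a known final charge. If $R(q)$ is known to be nonincreasing, the best loss ratio lies between $(h-0.1)\coth h$ and $h\coth h$. If $R(q)$ is known to be nondecreasing, it lies between $4h/27$ and $h\coth h$. These bounds also hold with randomization.*

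For example, at $\rho=100$, knowing that the resistance only falls cannot reduce the ratio from 1.41 to less than 1.28.

### C. Unknown final charge

Finally, suppose that the required charge lies in $[q_{min},Dq_{min}]$, where $D\ge1$, and is signaled only when it is reached. In units of $q_{min}$, the end point lies in $[1,D]$, so $1\le L\le sD$. Causality now applies to devices that agree on $[0,x_0)$ and have end points at least $x_0$.

Put $H=\frac12\ln(sD)$ and $B=H+1$, and regulate the power according to

$$
P(t)=\begin{cases}B^2,&t<1/B,\\ 4B^2e^{4(Bt-1)},&t\ge1/B,\end{cases} \tag{30}
$$

until the signal arrives. Then $\dot S=B$ for $S<1$ and $\dot S=2BS$ for $S>1$. The heat is $\int_0^L\dot S\,dS=BL^2$, and the time is $(1+\frac12\ln L)/B\le1$.

For a lower bound, take the test device $c\equiv s$ with end point $D$. Compare it with the device whose $c$ drops to $1$ at $x_0$ and whose end point is $\max\{x_0,1\}$. The total length of this device is at most $1+S$, where $S=sx_0$. A protocol with loss ratio $C$ therefore satisfies (28) with $\beta=1$ and $S_1=sD$. Eq. (29) gives $C\ge H-0.1$.

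**Theorem 6.** *Let an ideal memristor have $R_{on}\le R\le\rho R_{on}$ and a final charge in $[q_{min},Dq_{min}]$ that is signaled on arrival. With or without randomization, the best loss ratio lies between $H-0.1$ and $H+1$, where $H=\frac14\ln\rho+\frac12\ln D$. The power schedule (30) attains the upper bound.*

## IV. Discussion

For a known ideal memristor, the optimal power is constant [1]. Two related rules take its place when the memristance is unknown. The optimal protocol reduces the logarithmic uncertainty of the total length at a constant rate, Eq. (11). On the random devices that prove its optimality, the reference power is constant in conditional expectation, Eq. (18).

The results have several limitations. The protocols assume exact measurements without delay, and, as in [1], only the heat in the device is counted. Noise, delay and losses in the driver cannot invalidate the lower bounds, but they may prevent a circuit from reaching the upper bounds. The guarantees also concern the worst case. If the nominal model happens to be exact, the protocol of [1] is better than (12). Finally, Theorems 3 and 4 assume known kinetics.

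We have not determined the exact ratios for a fixed nonzero threshold, for monotone profiles, or for an unknown final charge. It is also open whether a logarithmic guarantee exists for networks with several independently driven terminals, where the driver must choose a path as well as a speed.

## V. Conclusion

For an ideal memristor with a given final charge and deadline, the model dependence of optimal switching has an exact price. If the memristance is known to within a factor $\rho$, a feedback rule with two integrators comes within the factor $h\coth h$ of the minimal Joule losses, and no causal protocol guarantees less. This factor grows as $\frac14\ln\rho$, compared with $\frac14\sqrt\rho$ for the best prescribed current. The same guarantee holds for linear threshold devices with known kinetics.
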